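# A Short Convergence Proof for Distributed Resource Allocation Over Dynamic Networks with Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the distributed stochastic Lagrangian method of Doan and Beck, in which the nodes of a time-varying network divide a resource that they observe only through noise. We give a short, self-contained proof of its $\mathcal O(\ln k/\sqrt k)$ rate in expectation, with the original numerical constants, and of its almost sure convergence. Existing analyses rest on a separately proved geometric mixing theorem for products of the weight matrices. We replace that theorem by a two-line inequality for the sum of pairwise distances between the nodes' values. Both convergence results then follow from a single one-step estimate. A two-node example shows that the network parameter in the original rate must depend on the smallest weight. Our bound supplies this dependence, and it implies the original bound for the usual choices of weights.

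## I. Introduction

Resource allocation over a network of $n\ge2$ nodes is modeled by the problem

$$
\mathsf P:\qquad \min_{x_i\in\mathcal X_i}\ \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^n(x_i-b_i)=0 .
$$

The convex cost $f_i:\mathbb R\to\mathbb R$ and the compact interval $\mathcal X_i$ are private to node $i$. In economic dispatch, for instance, $x_i$ is the output of a generator and $\sum_i b_i$ is the demand. Doan and Beck [1] proposed a method for $\mathsf P$ that needs no coordinator and uses only noisy samples of the $b_i$. Their main results are its asymptotic convergence [1, Theorem 2] and its rate [1, Theorem 3]. Our purpose is to prove both by a simpler argument.

### A. Related work

The method applies the distributed subgradient algorithm of Nedić and Ozdaglar [2], whose stochastic form was studied in [3], to the dual of $\mathsf P$. The standard analysis has three stages:

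1. Products of the weight matrices are shown to converge geometrically.
2. The iteration is unrolled, and the disagreement among the nodes is bounded by convolution sums.
3. These sums are inserted into a subgradient inequality.

The first stage is usually quoted. For example, [1] takes the first two stages from [4], and [3] cites the first. There is an elementary proof through positivity of long products [6], but its constants are exponential in $n$, which is too weak for the rate in [1]. The polynomial estimate is due to Nedić, Olshevsky, Ozdaglar and Tsitsiklis [5]. Its proof takes five lemmas, involving the sample variance, a sorting of the nodes, the first time each cut is crossed, and an auxiliary quadratic minimization.

Our argument builds on two earlier ideas. The first is to use the sum of pairwise distances, or Gini potential, in place of the variance. That doubly stochastic matrices do not increase this sum is classical. Dinitz, Fineman, Gilbert and Newport [7] quantified its decrease when matched pairs of nodes equalize their loads, and combined this with a path between the extreme nodes of a connected graph; see also [8, Lemmas 7 and 12]. Bounding a sum of edge lengths over all time is also the theme of Chazelle's total $s$-energy [9]. We extend the decrease estimate of [7] to every doubly stochastic matrix, and we take the path in a time-expanded graph so that no single graph needs to be connected.

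The second idea is to measure a vector by all of its future disagreement, which is the classical converse Lyapunov construction. Alghunaim [10] recently used a quadratic version of it to obtain a one-step analysis of gradient tracking. That work treats smooth costs and assumes that the matrices contract over each time window. Here the sum is of first powers, and its finiteness is proved directly from connectivity.

The subgradient calculation below is the usual one [2], [3]. Adding a summable tail to create a supermartingale is the device of Robbins and Siegmund [11].

### B. Contribution of this work

- We bound the total future disagreement by convexity and one path argument (Lemma 1). This replaces the first two stages above. No sorting, cut estimate, matrix-product theorem or convolution sum is needed.
- We derive both theorems from one inequality (Lemma 2). It controls every node's dual value directly, so there is no later transfer from the network average to the nodes. The almost sure result needs no subsequence argument.
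- We correct the statement of the rate. As printed in [1], it fails when the weights are very small (Section III-B) and at $k=0$, where the averaged iterate is arbitrary. Our bound holds for all admissible weights and all $k\ge1$. Corollary 1 recovers the printed form.

Apart from Lagrangian duality, the proof of the rate quotes no result. The asymptotic theorem also uses two textbook facts from probability, stated in the Appendix.

Section II presents the method and the results, Section III examines two families of weights, and Section IV concludes. All proofs are in the Appendix.

**Notation.** For $\mathbf z\in\mathbb R^n$, we write $\|\mathbf z\|$ for the Euclidean norm, $\bar z$ for the mean of the entries, and $\operatorname{osc}(\mathbf z)=\max_i z_i-\min_i z_i$. The all-ones vector is $\mathbf 1$.

## II. Distributed Stochastic Lagrangian Methods

### A. Main Algorithm

Let $\mathcal L_i(x,\mu)=f_i(x)+\mu(x-b_i)$. The dual of $\mathsf P$ is the minimization over $\mu\in\mathbb R$ of

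$$
q(\mu)=\sum_{i=1}^n q_i(\mu),\qquad q_i(\mu)=\max_{x\in\mathcal X_i}\{-\mathcal L_i(x,\mu)\}.
$$

The nodes communicate over a given sequence of undirected graphs $\mathcal G(k)$, with weight matrices $\mathbf A(k)=[a_{ij}(k)]$. At time $k$, node $i$ observes $\ell_i(k)=b_i+\eta_i(k)$.

**Algorithm 1** ([1]). Starting from $\lambda_i(0)\in\mathbb R$, each node $i$ computes, for $k\ge0$,

$$
\begin{aligned}
v_i(k+1)&=\textstyle\sum_{j}a_{ij}(k)\lambda_j(k),\\
x_i(k+1)&\in\arg\min_{x\in\mathcal X_i}\ \{f_i(x)+v_i(k+1)(x-\ell_i(k))\},\\
\lambda_i(k+1)&=v_i(k+1)-\alpha(k)g_i(k),\qquad g_i(k)=\ell_i(k)-x_i(k+1).
\end{aligned}
$$

Let $\mathcal F_k$ be the history before iteration $k$, including $\boldsymbol\lambda(0)$. We work under the assumptions of [1].

**Assumption 1.** Some point in the relative interior of $\mathcal X_1\times\dots\times\mathcal X_n$ satisfies the coupling constraint of $\mathsf P$.

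**Assumption 2.** For some integer $B\ge1$ and every integer $m\ge0$, the union of $\mathcal G(mB),\dots,\mathcal G((m+1)B-1)$ is connected.

**Assumption 3.** Each $\mathbf A(k)$ is doubly stochastic. For some $\beta>0$, we have $a_{ij}(k)\ge\beta$ if $i=j$ or $\{i,j\}$ is an edge of $\mathcal G(k)$, and $a_{ij}(k)=0$ otherwise.

**Assumption 4.** Almost surely (a.s.), $|\eta_i(k)|\le c_i$ and $\mathbb E[\eta_i(k)\mid\mathcal F_k]=0$.

Assumption 4 includes the independent, bounded, zero-mean noise of [1]. It also includes the noise-free case.

By Lagrangian duality [12, Theorem 28.2], Assumption 1 implies that $q$ attains its minimum $q^*$ and that $-q^*$ is the optimal value of $\mathsf P$. We fix a minimizer $\lambda^*$. The initial vector may be random, provided that $\mathbb E[\bar\lambda(0)^2]$ and $\mathbb E\|\boldsymbol\lambda(0)\|$ are finite.

As in the proofs of [1], $D_i$ denotes a constant such that $q_i$ is $D_i$-Lipschitz and $|g_i(k)|\le D_i$ a.s. for all $k$. We put $D=\sum_iD_i$. One may take $D_i=c_i+\max_{x\in\mathcal X_i}|b_i-x|$, because $q_i$ is a maximum of affine functions with slopes $b_i-x$.

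### B. Convergence Analysis

We begin with the asymptotic result, which is [1, Theorem 2].

**Theorem 1.** *Let Assumptions 1–4 hold. Let $\alpha(k)$ be positive and non-increasing, with $\alpha(0)=1$, $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$. Then:*

*(a) almost surely, all the $\lambda_i(k)$ converge to a common minimizer of $q$;*

*(b) $\mathbb E\big[\sum_i\mathcal L_i(x_i(k),\lambda_i(k))\big]$ converges to the optimal value of $\mathsf P$.*

The network enters the analysis through one lemma. Let $\sigma$ be the supremum over $k$ of the second largest singular value of $\mathbf A(k)$, and set

$$
\tau=\min\Big\{\frac{2Bn^{3/2}}{\beta},\ \frac1{1-\sigma}\Big\}\ \ge 1, \tag{1}
$$

where $1/0=\infty$. Given $k\ge 0$ and $\mathbf z\in\mathbb R^n$, run the averaging step alone: $\mathbf z(k)=\mathbf z$ and $\mathbf z(t+1)=\mathbf A(t)\mathbf z(t)$ for $t\ge k$. The total future disagreement of $\mathbf z$ is

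$$
N_k(\mathbf z)=\sum_{t\ge k}\operatorname{osc}(\mathbf z(t)).
$$

**Lemma 1.** *Under Assumptions 2 and 3, $N_k(\mathbf z)\le\sqrt2\,\tau\|\mathbf z\|$ for all $k$ and $\mathbf z$.*

The rate concerns the running averages of [1], which for $k\ge1$ are

$$
y_i(k)=\frac1{S(k)}\sum_{t=0}^{k-1}\alpha(t)\lambda_i(t),\qquad S(k)=\sum_{t=0}^{k-1}\alpha(t).
$$

**Theorem 2.** *Let Assumptions 1–4 hold and let $\alpha(k)=1/\sqrt{k+1}$. For every node $i$ and every $k\ge1$,*

$$
\mathbb E[q(y_i(k))]-q^*\le
\frac{n\,\mathbb E[(\bar\lambda(0)-\lambda^*)^2]}{2\sqrt{k+1}}
+\frac{3\tau D\,\mathbb E\|\boldsymbol\lambda(0)\|}{\sqrt{k+1}}
+\frac{7\tau D^2(1+\ln(k+1))}{2\sqrt{k+1}} . \tag{2}
$$

Theorem 3 of [1] is (2) with $1/(1-\delta)$ in place of $\tau$, where $\delta$ is taken to be at most

$$
\delta_0=\min\Big\{\big(1-\tfrac1{4n^3}\big)^{1/B},\ \sigma\Big\}.
$$

Section III-B shows that even $\delta=\delta_0$ is too small for some admissible weights. The standard mixing parameter [3, Lemma 3.2] has $\beta/(4n^2)$ in place of $1/(4n^3)$, and the two agree when $\beta=1/n$. Accordingly, let

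$$
\delta_\beta=\min\Big\{\big(1-\tfrac\beta{4n^2}\big)^{1/B},\ \sigma\Big\}.
$$

**Corollary 1.** *Inequality (2) holds with $1/(1-\delta)$ in place of $\tau$ in each of the following cases:*

*(a) $\sigma\le\delta<1$;*

*(b) $\delta=\delta_\beta$;*

*(c) $\delta=\delta_0$ and $\beta\ge\frac23n^{-3/2}$.*

The proof in [1] uses the estimate $\|\mathbf z(t)-\bar z\mathbf 1\|\le\delta^{t-k}\|\mathbf z\|$. Any $\delta$ for which this holds for all $\mathbf z$ and all $t\ge k$ satisfies $\delta\ge\sigma$, as one sees by taking $t=k+1$. Case (a) therefore covers every such $\delta<1$.

## III. Case Studies

### A. Lazy Metropolis weights

The experiments in [1] give an edge $\{i,j\}$ the weight $1/(2\max\{d_i,d_j\})$, where $d_i$ is the current degree of node $i$. The remaining weight, at least $1/2$, is placed on the diagonal. We may thus take $\beta=1/(2n)$, which is at least $\frac23n^{-3/2}$ for $n\ge2$. By Corollary 1(c), the bound of [1] holds with $\delta=\delta_0$ for all $k\ge1$. The same is true of any weights with $\beta\ge1/(2n)$.

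### B. Two weakly coupled nodes

Take $n=2$, $B=1$, $f_i(x)=x^2/2$, $\mathcal X_i=[-2,2]$ and $(b_1,b_2)=(1,-1)$. Let there be no noise, and let $\boldsymbol\lambda(0)=\mathbf 0$ and

$$
\mathbf A(k)=\begin{pmatrix}1-\beta&\beta\\ \beta&1-\beta\end{pmatrix},\qquad 0<\beta\le\tfrac12 .
$$

All the assumptions hold, with $D=6$. Moreover, $q(\mu)=\mu^2$ on $[-2,2]$ and $q^*=0$. Since $\delta_0\le31/32$, the bound printed in [1] tends to zero as $k\to\infty$, uniformly in $\beta$.

Now run the iteration with $\beta=0$. Then $\lambda_1(k)=-1$ for all $k\ge1$, so $q(y_1(k))\to1$. Fix $k$ so large that $q(y_1(k))>1/2$ while the printed bound is below $1/2$ for every $\beta$. For this $k$, the iterates depend continuously on $\beta$. Hence the printed bound fails for all sufficiently small $\beta>0$, and some dependence on $\beta$, as in (1), is necessary.

## IV. Concluding Remarks

The analysis of Algorithm 1 needs only a bound on the total disagreement produced by each perturbation. It does not need to know when that disagreement occurs. The Gini potential gives such a bound directly, since its decrease at each step is linear in the distances over which the nodes average. We have not tried to optimize the dependence of $\tau$ on $n$, or to find the smallest $\beta$ for which $\delta_0$ remains valid.

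## Appendix

### A. Preliminaries and Notation

We first prove Lemma 1, and then the one-step inequality behind both theorems.

**Proof of Lemma 1.** Let $G(\mathbf z)=\sum_{j,l}|z_j-z_l|$. If $\mathbf A$ is doubly stochastic and $\mathbf w=\mathbf A\mathbf z$, then

$$
\begin{aligned}
G(\mathbf z)&=\sum_{j,m}\sum_l a_{ml}|z_j-z_l|\ \ge\ \sum_{j,m}|z_j-w_m|\\
&=\sum_{i,m}\sum_j a_{ij}|z_j-w_m|\ \ge\ G(\mathbf w)+\sum_{i,j}a_{ij}|z_j-w_i| .
\end{aligned}\tag{3}
$$

The equalities hold because the columns of $\mathbf A$ sum to one. The inequalities are Jensen's inequality along a row. In the last step it is applied to the terms with $m\ne i$, and the terms with $m=i$ are kept.

Fix $s\ge k$. Form an undirected graph on the pairs $(i,t)$ with $s\le t\le s+2B$, joining $(j,t)$ to $(i,t+1)$ whenever $a_{ij}(t)>0$. Give that edge the length $|z_j(t)-z_i(t+1)|$. Summing (3) over $t=s,\dots,s+2B-1$ shows that the total length of all edges is at most $[G(\mathbf z(s))-G(\mathbf z(s+2B))]/\beta$.

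This graph is connected. The positive diagonal weights link all copies of each node, and the times $s,\dots,s+2B-1$ contain a full block from Assumption 2. A simple path between a largest and a smallest entry of $\mathbf z(s)$ has length at least $\operatorname{osc}(\mathbf z(s))$. Hence

$$
\beta\operatorname{osc}(\mathbf z(s))\le G(\mathbf z(s))-G(\mathbf z(s+2B)).
$$

Sum over $s\ge k$. The right side telescopes, and $G(\mathbf z(s))$ is nonnegative and non-increasing, so $\beta N_k(\mathbf z)\le2B\,G(\mathbf z)$. By Cauchy–Schwarz,

$$
G(\mathbf z)\le n\Big(\sum_{j,l}(z_j-z_l)^2\Big)^{1/2}\le\sqrt2\,n^{3/2}\|\mathbf z\| .
$$

This gives the first term in (1).

For the second term, each $\mathbf A(t)$ fixes $\mathbf 1$ and maps $\mathbf 1^\perp$ into itself with norm at most $\sigma$. Thus $\operatorname{osc}(\mathbf z(t))\le\sqrt2\,\|\mathbf z(t)-\bar z\mathbf 1\|\le\sqrt2\,\sigma^{t-k}\|\mathbf z\|$, and we sum over $t\ge k$. ∎

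For the iterates of Algorithm 1, write

$$
e_k=\bar\lambda(k)-\lambda^*,\qquad R_k=\operatorname{osc}(\boldsymbol\lambda(k)),\qquad M_k=N_k(\boldsymbol\lambda(k)),
$$

$$
\Delta_k=\max_j q(\lambda_j(k))-q^*\ge0,\qquad V_k=\tfrac n2e_k^2+2D\alpha(k)M_k\ge0 .
$$

Each $V_k$ is integrable, by the moment conditions on $\boldsymbol\lambda(0)$ and the boundedness of the $g_i$.

**Lemma 2.** *Under Assumptions 1–4, for any positive non-increasing stepsizes,*

$$
\mathbb E[V_{k+1}\mid\mathcal F_k]+\alpha(k)\Delta_k\le V_k+\tfrac72\tau D^2\alpha(k)^2 . \tag{4}
$$

**Proof.** Write $\alpha=\alpha(k)$. By its definition, $N_k$ is a seminorm and satisfies $N_k(\mathbf z)=\operatorname{osc}(\mathbf z)+N_{k+1}(\mathbf A(k)\mathbf z)$. Since $\boldsymbol\lambda(k+1)=\mathbf A(k)\boldsymbol\lambda(k)-\alpha\mathbf g(k)$ and $\|\mathbf g(k)\|\le D$, Lemma 1 gives

$$
M_{k+1}\le M_k-R_k+\sqrt2\,\tau D\alpha . \tag{5}
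$$

Let $h_i(\mu)=-\mathcal L_i(x_i(k+1),\mu)$. This affine function lies below $q_i$. It touches $q_i$ at $v_i(k+1)$, because $\ell_i(k)$ does not affect the set of minimizers in Algorithm 1. Its slope $b_i-x_i(k+1)$ is therefore at most $D_i$ in absolute value.

The points $\bar\lambda(k)$, $v_i(k+1)$ and $\lambda_j(k)$ all lie in an interval of length $R_k$. So, for all $i$ and $j$,

$$
h_i(\bar\lambda(k))\ge q_i(v_i(k+1))-D_iR_k\ge q_i(\lambda_j(k))-2D_iR_k .
$$

Sum over $i$, maximize over $j$, and use $h_i(\lambda^*)\le q_i(\lambda^*)$ to obtain

$$
e_k\sum_i\big(b_i-x_i(k+1)\big)=\sum_i\big[h_i(\bar\lambda(k))-h_i(\lambda^*)\big]\ge\Delta_k-2DR_k .
$$

Averaging preserves the mean, so $e_{k+1}=e_k-\frac\alpha n\sum_ig_i(k)$, where $g_i(k)=b_i-x_i(k+1)+\eta_i(k)$. Squaring gives

$$
\tfrac n2e_{k+1}^2\le\tfrac n2e_k^2-\alpha\Delta_k+2D\alpha R_k+\frac{D^2\alpha^2}{2n}-\alpha e_k\sum_i\eta_i(k). \tag{6}
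$$

Add $2D\alpha$ times (5) to (6). The terms in $R_k$ cancel, and the noise term has conditional mean zero. Since $\alpha(k+1)\le\alpha$ and $2\sqrt2\,\tau+\frac1{2n}\le\frac72\tau$, we obtain (4). ∎

Taking expectations in (4) and summing yields

$$
\mathbb E V_k+\sum_{t<k}\alpha(t)\,\mathbb E\Delta_t\le\mathbb EV_0+\tfrac72\tau D^2\sum_{t<k}\alpha(t)^2 . \tag{7}
$$

### B. Proofs of Results in Section II

For Theorem 1 we use two standard facts [13]. A nonnegative supermartingale converges a.s. to a finite limit. A sequence that converges a.s. and is bounded in $L^2$ converges in $L^1$.

**Proof of Theorem 1(a).** Adding a multiple of $\mathbf 1$ does not change $N_k$, so Lemma 1 gives $R_k\le M_k\le\sqrt{2n}\,\tau R_k$. With $\theta=1/(\sqrt{2n}\,\tau)\in(0,1)$, inequality (5) implies

$$
M_{k+1}\le(1-\theta)M_k+\sqrt2\,\tau D\alpha(k).
$$

The same recursion holds for $\mathbb EM_k$. Since $\alpha(k)\to0$, both $M_k$ and $R_k$ tend to zero a.s. and in $L^1$.

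By (4), $V_k+\frac72\tau D^2\sum_{t\ge k}\alpha(t)^2$ is a nonnegative supermartingale. Hence $V_k$, and with it $|e_k|$, converges a.s. If the limit of $|e_k|$ is positive, the sign of $e_k$ is eventually constant, because $|e_{k+1}-e_k|\le D\alpha(k)/n\to0$. So $e_k$ converges in either case. As $R_k\to0$, all the $\lambda_i(k)$ have a common limit $\lambda^\infty$, and $\Delta_k\to q(\lambda^\infty)-q^*$.

By (7), $\sum_k\alpha(k)\Delta_k<\infty$ a.s. Since $\sum_k\alpha(k)=\infty$, this forces $q(\lambda^\infty)=q^*$. ∎

**Proof of Theorem 1(b).** With $h_i$ as in the proof of Lemma 2, we have $\mathcal L_i(x_i(k+1),\lambda_i(k+1))=-h_i(\lambda_i(k+1))$. The functions $h_i$ and $q_i$ are $D_i$-Lipschitz and agree at $v_i(k+1)$. That point is within $D\alpha(k)$ of $\lambda_i(k+1)$ and within $R_k$ of $\bar\lambda(k)$. Therefore

$$
\Big|\sum_i\mathcal L_i(x_i(k+1),\lambda_i(k+1))+q(\bar\lambda(k))\Big|\le D^2\alpha(k)+DR_k ,
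$$

and the right side tends to zero in $L^1$.

By part (a), $q(\bar\lambda(k))-q^*\to0$ a.s. This sequence lies between $0$ and $D|e_k|$, so it is bounded in $L^2$ by (7), and it converges in $L^1$. The expectation in (b) thus tends to $-q^*$, the optimal value of $\mathsf P$. ∎

**Proof of Theorem 2.** By convexity, $S(k)\,[q(y_i(k))-q^*]\le\sum_{t<k}\alpha(t)\Delta_t$. By Lemma 1, $V_0\le\frac n2e_0^2+3\tau D\|\boldsymbol\lambda(0)\|$. Also $\sum_{t<k}\alpha(t)^2\le1+\ln k$. Substituting into (7) gives

$$
S(k)\big(\mathbb E[q(y_i(k))]-q^*\big)\le\tfrac n2\mathbb E[e_0^2]+3\tau D\,\mathbb E\|\boldsymbol\lambda(0)\|+\tfrac72\tau D^2(1+\ln k).
$$

For $k\ge3$ we have $S(k)\ge\sqrt{k+1}$, since $S(3)>2$ and $\alpha(k)\ge\sqrt{k+2}-\sqrt{k+1}$. This proves (2) for $k\ge3$.

For $k\in\{1,2\}$, the point $y_i(k)$ is an average of $\lambda_i(0)$ and $\lambda_i(1)$, each of which is within $|e_0|+\|\boldsymbol\lambda(0)\|+D$ of $\lambda^*$. Since $q$ is $D$-Lipschitz and $\sqrt3D|e_0|\le\frac12e_0^2+\frac32D^2$,

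$$
\sqrt{k+1}\,[q(y_i(k))-q^*]\le\tfrac12e_0^2+\sqrt3D\|\boldsymbol\lambda(0)\|+\big(\tfrac32+\sqrt3\big)D^2 .
$$

As $\frac32+\sqrt3<\frac72$ and $\tau\ge1$, taking expectations gives (2). ∎

**Proof of Corollary 1.** It suffices to check that $\tau\le1/(1-\delta)$. If $\delta\ge\sigma$, this follows from (1). Otherwise $\delta=(1-u)^{1/B}$, with $u=\beta/(4n^2)$ in case (b) and $u=1/(4n^3)$ in case (c). Since $u\le1/4$,

$$
1-\delta\le-\frac{\ln(1-u)}B\le\frac{u}{B(1-u)}\le\frac{4u}{3B}.
$$

Thus $1/(1-\delta)$ is at least $3Bn^2/\beta$ in case (b) and at least $3Bn^3$ in case (c). Under the respective hypotheses, each of these is at least $2Bn^{3/2}/\beta\ge\tau$. ∎
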